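# Large-Dimensional Dynamic Factor Models with I(1) Cointegrated Factors: A Short Proof of Consistency of Impulse-Response Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barigozzi, Lippi and Luciani (2021) estimate Impulse-Response Functions (IRF) by fitting a Vector Error Correction Model (VECM) to factors extracted from a large non-stationary panel. We give a short proof of their main theorem, with one necessary correction. We make explicit four conditions used in their argument: non-collinear lagged factors, uniform bounds on the idiosyncratic filters, a regular identification rule, and a rate that tends to zero. We show that: (i) one least squares inequality gives their rates for the adjustment and short-run coefficients and for the shocks; (ii) their rate for the IRFs holds uniformly over all horizons; and (iii) their faster rate for the cointegration vectors holds when the target is rotated by the usual random matrix of principal component analysis. With the sign matrix of the original statement, this last claim is false, as a two-factor example shows.

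## 1 Introduction

Large-dimensional Dynamic Factor Models (DFM) are a standard tool for tracing the effects of a few macroeconomic shocks on many series. Forni, Giannone, Lippi and Reichlin (2009) prove consistency of the estimated IRFs for stationary data. Bai and Ng (2004) show how to extract factors when both the factors and the idiosyncratic components may have unit roots. Barigozzi, Lippi and Luciani (2021, henceforth BLL) bring the two together in the model

$$
y_t=bt+x_t,\qquad x_t=\Lambda F_t+\xi_t,\qquad \Delta F_t=C(L)u_t,\qquad t=1,\dots,T. \tag{1}
$$

Here $y_t$ contains $n$ observed series, $F_t$ contains $r$ cointegrated factors, and $u_t$ contains $q\le r$ shocks. They estimate $\Lambda$ from differenced data and apply the estimator of Johansen (1995) to the resulting factors. Suppose that $O(n^\delta)$ idiosyncratic components are $I(1)$ and $O(n^\eta)$ series have a linear trend. Their main theorem, Proposition 1 in BLL, gives the rate

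$$
\vartheta=\max\Big(\frac{T^{1/2}}{n^{1-(\delta+\eta)/2}},\ \frac{T^{1/2}}{n^{1-\eta}},\ \frac1{n^{(1-\delta)/2}},\ \frac1{n^{(1-\eta)/2}},\ \frac1{T^{1/2}}\Big). \tag{2}
$$

The only proof we know is the original one, which rests on a lemma for the factors and twelve auxiliary lemmas. It expands each product moment of the estimated factors term by term and perturbs Johansen's generalized eigenvalue problem. It then appeals to Johansen (1995) for the cointegration vectors and to Phillips (1998) for the long run.

The aim of this paper is to replace that argument by two observations.

**A.** Johansen's estimator minimizes a weighted sum of squares under a rank constraint that the true coefficients satisfy. It therefore fits at least as well as they do. This one inequality bounds all coefficient errors, with the faster rate for the cointegration vectors included. From the first estimation step it needs only the root mean square error of the factors, and it is unaffected by singularity of the innovations.

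**B.** The IRFs of a VECM are partial sums of a geometric matrix series. Perturbing that series controls all horizons at once.

The proof covers any fixed lag order. It dispenses with two hypotheses of BLL: distinct eigenvalues for the innovation covariance, and the additional restriction on the dependence between $I(0)$ and $I(1)$ idiosyncratic components.

Two qualifications are needed. First, we list as hypotheses the following conditions, which BLL use without including them in their statement:

- non-collinearity of the lagged factors (Remark 1);
- uniform bounds on the idiosyncratic filters (Remark 2);
- regularity of the identification rule (Assumption 5);
- $\vartheta\to0$ (Remark 3).

Second, part (i) of their proposition is false as printed. We prove it at the claimed rate with the correct rotation matrix, and we disprove the printed version.

The ingredients have a history. The weighted least squares form of Johansen's estimator is classical. Bauer (2012), whose bracket notation we borrow, studies it with observed integrated regressors. Comparing a rank-constrained fit with the true one is the device of Bunea, She and Wegkamp (2011). The separate scaling of stationary and integrated regressors follows Sims, Stock and Watson (1990), and the stable companion form of a VECM is used by Hansen (2005). Random rotations go back at least to Bai (2003), and Bai and Ng (2020) advocate matrix norm bounds for simplifying factor proofs. Our contribution is to combine these ideas so that neither the moment expansions nor the limit theory of Johansen's eigenvalue problem is needed.

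Section 2 lists the assumptions. Section 3 defines the estimators and states the results, and Section 4 concludes. The propositions are proved in Appendix A and the lemmas in Appendices B and C. No result of BLL is used.

## 2 The non-stationary Dynamic Factor model

We write $\|\cdot\|$ for the spectral norm and $M$ for a finite constant, independent of $i,t,n,T$, whose value may vary. As in BLL, intercepts are zero and all processes vanish for $t\le0$. The integers $r,q,c$ and $p\ge1$ are fixed and known.

**Assumption 1 (Common shocks and common factors).**

(a) The $u_t$, $t\ge1$, are independent, with mean zero, covariance $I_q$ and $\mathbb E u_{jt}^4\le M$.

(b) $C(L)=\sum_kC_kL^k$ is rational, with no poles in the closed unit disc. The matrix $K=C(0)$ has rank $q$, and $C(1)$ has rank $r-c$, where $0<c<r$.

(c) For some $r\times c$ matrices $\alpha,\beta$ of rank $c$,

$$
\Delta F_t=\alpha\beta'F_{t-1}+\sum_{k=1}^pG_k\Delta F_{t-k}+w_t,\qquad w_t=Ku_t. \tag{3}
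$$

(d) No non-zero $(a_0,\dots,a_p)$ satisfies $\sum_{k=0}^pa_k'F_{t-k}=0$ almost surely for all $t$.

We take $\beta'\beta=I_c$ and complete $\beta$ to an orthogonal matrix $(\beta\ \ \beta_\perp)$. The limiting covariance of $\Delta F_t$ is $\Gamma=\sum_kC_kC_k'$.

**Remark 1.** Condition (d) is automatic if $q=r$. It can fail if $q<r$, for instance when one factor is the lag of another. BLL use it when they invert the covariance of $\beta'F_{t-1}$ conditional on $\Delta F_{t-1}$.

Their proposition cannot hold without it. Indeed, a relation violating (d) can be rewritten as $m'F_{t-1}+\sum_{k=1}^pg_k'\Delta F_{t-k}=0$. Then $m'F_t$ has bounded variance, so $m=\beta m_0$. For small $v\neq0$, the coefficients $(\alpha+vm_0',\,G_k+vg_k')$ give a second representation (3) of the same process, and no estimator is consistent for both.

**Assumption 2 (Loadings).** The rows $\lambda_i'$ of $\Lambda$ satisfy $\|\lambda_i\|\le M$, and $n^{-1}\Lambda'\Lambda\to I_r$.

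**Assumption 3 (Idiosyncratic components).** We have $\xi_{it}=\sum_{k\ge0}\psi_{ik}\varepsilon_{i,t-k}$, where:

(a) the vectors $\varepsilon_t$, $t\ge1$, are independent of one another and of $(u_t)$, with mean zero, $\mathbb E\varepsilon_{it}^4\le M$ and $\|\mathbb E\varepsilon_t\varepsilon_t'\|\le M$;

(b) $\sum_{k\ge0}|\psi_{ik}-\psi_{i,k-1}|\le M$, with $\psi_{i,-1}=0$;

(c) $\sum_k\psi_{ik}^2\le M$ for all but $n_1=O(n^\delta)$ indices $i\le n$, where $\delta\in[0,1)$.

**Remark 2.** BLL take $\psi_i(L)=d_i(L)/(1-\rho_iL)$, with $\rho_i=1$ for $n_1$ indices. Conditions (b) and (c) hold when the $d_i(L)$ are uniformly absolutely summable and the other $\rho_i$ stay away from the unit circle. BLL use these uniform bounds in the proofs of their Lemmas D13 and D7, respectively. We follow the numbering of their arXiv version.

**Assumption 4 (Trends).** The set $\mathcal I_b=\{i\le n:b_i\ne0\}$ is known and has $n_b=O(n^\eta)$ elements, where $\eta\in[0,1)$.

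Finally, BLL express their results in a particular basis for the factors:

**(N)** $n^{-1}\Lambda'\Lambda=I_r$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r)$, with $\gamma_j-\gamma_{j+1}\ge1/M$ for $j<r$.

We allow this basis to be reached by a deterministic change $F_t\mapsto N_nF_t$. Then $N_n$ and $N_n^{-1}$ are bounded, by Assumption 2. We invoke (N) only where we say so.

## 3 Estimation

For sequences of vectors $a_t,d_t$, put

$$
\langle a,d\rangle=\frac1T\sum_{t=1}^Ta_td_t',\qquad \|a\|_T^2=\frac1T\sum_{t=1}^T\|a_t\|^2 .
$$

Omitting a fixed number of initial dates changes none of the bounds below. Limits are taken as $n,T\to\infty$.

### 3.1 Loadings and common factors

Let $\hat\Gamma_y$ be the sample covariance matrix of $\Delta y_t$, and let $\hat W$ contain its $r$ leading orthonormal eigenvectors. For $i\in\mathcal I_b$, let $\hat b_i$ be the slope in the regression of $y_{it}$ on $(1,t)$. Set $\hat b_i=0$ otherwise. The estimators of BLL, and the associated rotation $H$, are

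$$
\hat\Lambda=\sqrt n\,\hat W,\qquad \hat F_t=n^{-1}\hat\Lambda'(y_t-\hat bt),\qquad H=n^{-1}\hat\Lambda'\Lambda .
$$

**Lemma 1.** *Let Assumptions 1–4 hold and $\vartheta\to0$. Then:*

*(i) $H$ and $H^{-1}$ are $O_p(1)$;*

*(ii) $n^{-1/2}\|\hat\Lambda H-\Lambda\|=O_p(T^{-1/2})$ and, for given $i$, $\hat\lambda_i'H-\lambda_i'=O_p(\vartheta)$;*

*(iii) $e_t=H^{-1}\hat F_t-F_t$ satisfies $\|e\|_T=O_p(\vartheta)$ and, for given $t$, $e_t=O_p(\vartheta)$;*

*(iv) under (N), $H'H=I_r+O_p(T^{-1})$ and $H=J+O_p(T^{-1/2})$, where $J$ is diagonal with $J_{jj}=\operatorname{sign}H_{jj}$.*

### 3.2 IRFs based on a VECM for the common factors

Regress $\Delta\hat F_t$ and $\hat F_{t-1}$ on $\Delta\hat F_{t-1},\dots,\Delta\hat F_{t-p}$. Call the residuals $v_{0t}$ and $v_{1t}$, and put $\hat S_{ij}=\langle v_i,v_j\rangle$. Johansen's $\hat\beta$ spans the $c$ leading solutions $v$ of

$$
\hat S_{10}\hat S_{00}^{-1}\hat S_{01}v=\mu\hat S_{11}v .
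$$

We scale it as we did $\beta$, so that $\hat\beta'\hat\beta=I_c$. The scaling has no effect on $\hat\alpha\hat\beta'$, the residuals or the IRFs.

Given $\hat\beta$, least squares in (3) yields $\hat\alpha$, the $\hat G_k$ and residuals $\hat w_t$. Let $\hat W_w$ and the diagonal matrix $\hat\Omega_w$ contain the $q$ leading eigenvectors and eigenvalues of $\langle\hat w,\hat w\rangle$. Define

$$
\hat K=\hat W_w\hat\Omega_w^{1/2},\qquad \hat u_t=\hat\Omega_w^{-1/2}\hat W_w'\hat w_t,\qquad
\hat A(L)=\Big(I_r-\sum_{k=1}^p\hat G_kL^k\Big)(1-L)-\hat\alpha\hat\beta'L .
$$

The true, raw and identified IRFs of series $i$ are the row vectors

$$
\phi_i(L)=\frac{\lambda_i'C(L)}{1-L},\qquad \phi_i^{\rm raw}(L)=\hat\lambda_i'\hat A(L)^{-1}\hat K,\qquad \hat\phi_i(L)=\phi_i^{\rm raw}(L)\hat R,
$$

where $\hat R$ is specified next. We write $\phi_{ijk}$ and $\hat\phi_{ijk}$ for the responses to shock $j$ at lag $k$.

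**Assumption 5 (Identification).** Let $\Phi=(\Phi_k)_{k\ge0}$ and $\Phi^{\rm raw}$ collect the true and raw responses of a fixed finite set of series. Then $\hat R=\mathcal R(\Phi^{\rm raw})$, where $\mathcal R(\Phi O')=O$ for every orthogonal $O$. The map $\mathcal R$ is Lipschitz on a neighbourhood of $\{\Phi O':O\text{ orthogonal}\}$ in the space of convergent sequences with the supremum norm.

This formalizes the regular identification schemes of BLL. For example, the recursive scheme is $\mathcal R(\Phi)=\Phi_0^{-1}\operatorname{chol}(\Phi_0\Phi_0')$, and the long-run scheme uses $\lim_k\Phi_k$ in place of $\Phi_0$.

**Proposition 1 (Consistency of the VECM estimators and of the IRFs).** *Let Assumptions 1–4 hold and $\vartheta\to0$. There exist a $c\times c$ matrix $Q$, with $Q$ and $Q^{-1}$ both $O_p(1)$, and an orthogonal $q\times q$ matrix $R$, such that:*

*(i) $\|\hat\beta-H'^{-1}\beta Q\|=O_p(T^{-1/2}\vartheta)$;*

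*(ii) $\|\hat\alpha-H\alpha Q'^{-1}\|=O_p(\vartheta)$;*

*(iii) $\|\hat G_k-HG_kH^{-1}\|=O_p(\vartheta)$ for $k=1,\dots,p$;*

*(iv) $\|\hat K-HKR'\|=O_p(\vartheta)$;*

*(v) for given $t$, $\|\hat u_t-Ru_t\|=O_p(\vartheta)$.*

*If Assumption 5 also holds, then for given $i$ and $j$:*

*(vi) $\sup_{k\ge0}|\hat\phi_{ijk}-\phi_{ijk}|=O_p(\vartheta)$;*

*(vii) $\lim_{k\to\infty}|\hat\phi_{ijk}-\phi_{ijk}|$ exists with probability tending to one and is $O_p(\vartheta)$.*

*Under (N), $Q$ can be chosen orthogonal, and then*

$$
\|\hat\beta-H\beta Q\|=O_p(T^{-1/2}\vartheta),\qquad \|\hat\beta-J\beta Q\|=O_p(T^{-1/2}), \tag{4}
$$

$$
\|\hat\alpha-J\alpha Q\|+\|\hat G_k-JG_kJ\|+\|\hat K-JKR'\|=O_p(\vartheta). \tag{5}
$$

**Remark 3.** Display (5) and parts (v)–(vii) contain parts (ii)–(vii) of BLL's proposition as printed. Their statement asks only that $\sqrt T/n\to0$. However, the proof of their Lemma D10 uses $\vartheta\to0$, and without it an $O_p(\vartheta)$ bound does not give consistency.

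### 3.3 The rate for the cointegration vectors

Part (i) in BLL asserts the first bound in (4) with $J$ in place of $H$. In fact, the second bound in (4) cannot be improved.

**Proposition 2 (The sign matrix is not enough).** *Let $n=T$ be even, $b=0$ and $\lambda_i=(1,(-1)^i)'$. Let the scalars $u_t$ and $\xi_{it}$ be independent standard normal, and let*

$$
\Delta F_{1t}=2u_t,\qquad F_{2t}=u_{t-1}.
$$

*This model satisfies Assumptions 1–4, (N) and the assumptions of BLL, with $p=1$, $\beta=(0,1)'$ and $\vartheta=T^{-1/2}$. The first coordinate of $\hat\beta$ satisfies $\sqrt T\,|\hat\beta_1|\to_d|\mathcal N(0,2)|$. Hence $\|\hat\beta-J\beta Q\|$ is not $O_p(T^{-1/2}\vartheta)$ for any diagonal $J$ and any $Q$.*

**Remark 4.** The estimated factors track $HF_t$. Although $H-J$ is only of order $T^{-1/2}$, the factors are of order $T^{1/2}$, so $(H-J)F_t$ does not vanish. In BLL its square is the term $\mathcal A_3$ in the proof of Lemma D10(ix), which is treated there as $O_p(T^{-1/2})$. The IRFs are unaffected, because $H$ cancels from them.

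## 4 Conclusions

Under the stated assumptions, consistency of the VECM-based IRFs follows from a mean square bound for the factors, one least squares inequality and a geometric series. The rate is that of BLL, and it is uniform in the horizon. Their faster rate for the cointegration vectors holds relative to $H$, but not in general relative to $J$. We make no claim when the lagged factors are collinear or when $\vartheta$ does not vanish.

## A Technical appendix

### Norms and notation

The Frobenius norm is $\|\cdot\|_F$. Statements involving random inverses are made on events whose probability tends to one.

We write $a_t=\bar O_p(\kappa)$ if $\|a\|_T=O_p(\kappa)$ and $a_t=O_p(\kappa)$ along every deterministic sequence of dates $t\le T$. By Markov's inequality this holds when $\max_{t\le T}\mathbb E\|a_t\|^2\le M\kappa^2$. The property is preserved by sums, lags and multiplication by $O_p(1)$ matrices not depending on $t$. We use $\|\langle a,d\rangle\|_F\le\|a\|_T\|d\|_T$ throughout.

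Define $\Theta=(\alpha\ \ G_1\cdots G_p)$ and

$$
z_t=\begin{pmatrix}\beta'F_{t-1}\\ \Delta F_{t-1}\\ \vdots\\ \Delta F_{t-p}\end{pmatrix},\qquad
X_t=\begin{pmatrix}z_t\\ T^{-1/2}\beta_\perp'F_{t-1}\end{pmatrix},\qquad
Y_t=\begin{pmatrix}\Delta F_t\\ \vdots\\ \Delta F_{t-p}\end{pmatrix}.
$$

Then $z_{t+1}=P_0z_t+U\Delta F_t$, where $U=(\beta\ \ I_r\ \ 0\cdots0)'$ and $P_0$ is a fixed matrix of zeros and ones. Thus (3) becomes

$$
\Delta F_t=\Theta z_t+w_t,\qquad z_{t+1}=Pz_t+Uw_t,\qquad P=P_0+U\Theta. \tag{A1}
$$

### A.1 Proof of Proposition 1

**The least squares problem.** The coefficients $(\hat\alpha\hat\beta',\hat G_1,\dots,\hat G_p)$ minimize

$$
\Big\|\hat S_{00}^{-1/2}\Big(\Delta\hat F_t-\Pi_*\hat F_{t-1}-\sum_kG_{*k}\Delta\hat F_{t-k}\Big)\Big\|_T^2
\quad\text{subject to }\operatorname{rk}\Pi_*\le c .
$$

To see this, write $\Pi_*=\alpha_*\beta_*'$ with $\beta_*$ of rank $c$. For fixed $\beta_*$, ordinary least squares is optimal and leaves the value

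$$
r-\operatorname{tr}\{(\beta_*'\hat S_{11}\beta_*)^{-1}\beta_*'\hat S_{10}\hat S_{00}^{-1}\hat S_{01}\beta_*\}.
$$

By Ky Fan's maximum principle, the $c$ leading generalized eigenvectors maximize this trace.

Now pass to $f_t=H^{-1}\hat F_t=F_t+e_t$. In this basis the minimizers and the weight are

$$
\tilde\Pi=H^{-1}\hat\alpha\hat\beta'H,\qquad \tilde G_k=H^{-1}\hat G_kH,\qquad V=(H^{-1}\hat S_{00}H'^{-1})^{-1/2}.
$$

Build $\tilde X_t,\tilde Y_t$ from $f_t$ as $X_t,Y_t$ are built from $F_t$, keeping the true $\beta$. Let $\tilde w_t=\Delta f_t-(\Theta\ \ 0)\tilde X_t$ be the residual at the true coefficients. By Lemma 1(iii),

$$
\tilde X_t-X_t,\quad \tilde Y_t-Y_t,\quad \tilde w_t-w_t\quad\text{are all }\bar O_p(\vartheta).
$$

Since $\vartheta\to0$, Lemma C3 and the Cauchy–Schwarz inequality give

$$
\langle\tilde X,\tilde X\rangle^{-1}=O_p(1),\qquad \langle\tilde w,\tilde X\rangle=O_p(\vartheta),\qquad V^{\pm1}=O_p(1). \tag{A2}
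$$

For the last bound, note that $V^{-2}$ is a Schur complement in $\langle\tilde Y,\tilde Y\rangle$, which has a positive definite limit. These bounds also show that $\hat S_{00}$ and $\hat S_{11}$ are invertible.

**The inequality.** Put $\tilde\alpha=\tilde\Pi\beta$ and

$$
D=\big(\tilde\alpha-\alpha,\ \ \tilde G_1-G_1,\ \dots,\ \tilde G_p-G_p,\ \ T^{1/2}\tilde\Pi\beta_\perp\big).
$$

The residual at the minimizer is $H^{-1}\hat w_t=\tilde w_t-D\tilde X_t$. The true coefficients satisfy the rank constraint, so

$$
\|V(\tilde w-D\tilde X)\|_T^2\le\|V\tilde w\|_T^2 .
$$

Let $\mu_{\min}$ be the smallest eigenvalue of $\langle\tilde X,\tilde X\rangle$. Expanding the square gives

$$
\mu_{\min}\|VD\|_F^2\ \le\ \|VD\tilde X\|_T^2\ \le\ 2\,\|VD\|_F\,\|V\langle\tilde w,\tilde X\rangle\|_F .
$$

By (A2), therefore,

$$
D=O_p(\vartheta). \tag{A3}
$$

**Parts (i)–(iii).** Let $Q=\beta'H'\hat\beta=O_p(1)$, so that $\tilde\alpha=H^{-1}\hat\alpha Q'$. By (A3), $\tilde\alpha$ has rank $c$ and an $O_p(1)$ left inverse. In particular $Q$ is invertible.

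Put $\tilde\beta=H'\hat\beta Q^{-1}$. Then $\beta'\tilde\beta=I_c$ and $\tilde\Pi=\tilde\alpha\tilde\beta'$. The last block of (A3) reads $\tilde\alpha\,\tilde\beta'\beta_\perp=O_p(T^{-1/2}\vartheta)$, whence

$$
\tilde\beta-\beta=\beta_\perp\beta_\perp'\tilde\beta=O_p(T^{-1/2}\vartheta). \tag{A4}
$$

Also $Q^{-1}=\hat\beta'H'^{-1}\tilde\beta=O_p(1)$. Parts (i)–(iii) now follow from (A3), (A4) and

$$
\hat\beta=H'^{-1}\tilde\beta Q,\qquad \hat\alpha=H\tilde\alpha Q'^{-1},\qquad \hat G_k=H\tilde G_kH^{-1}.
$$

**Parts (iv) and (v).** By (A3), $\hat w_t=HKu_t+\bar O_p(\vartheta)$. By Lemma C2, $\langle u,u\rangle=I_q+O_p(T^{-1/2})$. Hence

$$
\langle\hat w,\hat w\rangle=(HK)(HK)'+O_p(\vartheta).
$$

Lemma C1 with $B=HK$ provides an orthogonal $R$ such that $\hat K=HKR'+O_p(\vartheta)$ and $\hat\Omega_w^{-1/2}\hat W_w'HK=R+O_p(\vartheta)$. As $\hat\Omega_w^{-1}=O_p(1)$, the second relation gives $\hat u_t=Ru_t+\bar O_p(\vartheta)$.

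**Parts (vi) and (vii).** Feed a unit impulse into (A1) and cumulate. The response of $F_{t+k}$ to $w_t$ is

$$
\Xi_k=I_r+\Theta\sum_{l=0}^{k-1}P^lU,
$$

so the $k$-th coefficient of $\phi_i(L)$ is $\lambda_i'\Xi_kK$. The same algebra applies to the VECM with coefficients $\tilde\alpha,\tilde\beta,\tilde G_k$, and defines $\tilde\Theta,\tilde U,\tilde P,\tilde\Xi_k$. Its autoregressive polynomial is $H^{-1}\hat A(L)H$. Thus the $k$-th coefficient of $\phi_i^{\rm raw}(L)$ is

$$
(\hat\lambda_i'H)\,\tilde\Xi_k\,(H^{-1}\hat K).
$$

By (A3) and (A4), the matrices $\tilde\Theta-\Theta$, $\tilde U-U$ and $\tilde P-P$ are $O_p(\vartheta)$. By Lemma C3, $P$ has spectral radius below one, so $\|P\|_*<\rho<1$ for some $\rho$ and some operator norm. With probability tending to one, $\|\tilde P\|_*\le\rho$ as well. On that event $\tilde\Xi_k$ converges as $k\to\infty$, and telescoping gives

$$
\sum_{l\ge0}\|\tilde P^l-P^l\|_*\le\sum_{l\ge1}l\rho^{l-1}\|\tilde P-P\|_*=O_p(\vartheta).
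$$

Hence $\sup_k\|\tilde\Xi_k-\Xi_k\|=O_p(\vartheta)$.

By Lemma 1(ii) and part (iv), the raw coefficients equal $\lambda_i'\Xi_kKR'+O_p(\vartheta)$, uniformly in $k$. Assumption 5 then gives $\hat R=R+O_p(\vartheta)$. Multiplying by $\hat R$ proves (vi), and (vii) follows because both sequences converge.

**The basis (N).** A change of basis $F_t\mapsto N_nF_t$ replaces $H$ by $HN_n^{-1}$. Restoring $\beta'\beta=I_c$ multiplies $Q$ on the left by a bounded matrix with bounded inverse. The targets in (i)–(iv) are unchanged, so those bounds hold in the new basis.

By Lemma 1(iv), $H'^{-1}=H+O_p(T^{-1})$, and $T^{-1}\le T^{-1/2}\vartheta$. Part (i) therefore gives $\hat\beta=H\beta Q+O_p(T^{-1/2}\vartheta)$. Taking Gram matrices,

$$
Q'Q=I_c+O_p(T^{-1/2}\vartheta).
$$

Replacing the singular values of $Q$ by ones makes it orthogonal and moves it by $O_p(T^{-1/2}\vartheta)$. This proves the first bound in (4). The second bound and (5) follow from $H=J+O_p(T^{-1/2})$. $\square$

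### A.2 Proof of Proposition 2

Here $r=2$, $q=c=1$, $C(L)=(2,\ L-L^2)'$, $\Gamma=\operatorname{diag}(4,2)$ and $\Lambda'\Lambda=nI_2$. Equation (3) holds with

$$
\alpha=\begin{pmatrix}0\\-1\end{pmatrix},\qquad
\beta=\begin{pmatrix}0\\1\end{pmatrix},\qquad
G_1=\begin{pmatrix}0&0\\ \tfrac12&0\end{pmatrix},\qquad
K=\begin{pmatrix}2\\0\end{pmatrix}.
$$

For $t\ge4$, the pair $(F_t,F_{t-1})$ is an invertible linear function of the independent variables $u_t,u_{t-1},u_{t-2}$ and $\sum_{s\le t-3}u_s$. This gives Assumption 1(d). The other assumptions are immediate, with $\delta=\eta=0$.

Let $W=n^{-1/2}\Lambda$ have columns $W_1,W_2$, and let $E$ be as in Appendix B, so that $\|E\|=O_p(T^{-1/2})$. Lemma 1 gives $\hat W=WJ+O_p(T^{-1/2})$. Hence (B4) yields

$$
(\hat\mu_1-2)H_{12}=J_{11}W_1'EW_2+O_p(T^{-1}),\qquad \hat\mu_1\to_p4 .
$$

Now $W_1'EW_2$ is the sample covariance of the two series $\Delta F_{jt}+n^{-1/2}W_j'\Delta\xi_t$, $j=1,2$. The $W_j'\xi_t$ are independent standard normal and independent of $(u_t)$. Since $n=T$, the terms involving them are $O_p(T^{-1})$, as is the product of sample means. Therefore

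$$
W_1'EW_2=\frac2T\sum_tu_t(u_{t-1}-u_{t-2})+O_p(T^{-1}).
$$

For $t\ge3$ the summands are stationary, 2-dependent and uncorrelated, with mean zero and variance 2. The central limit theorem for finitely dependent sequences gives $\sqrt T\,J_{11}H_{12}\to_d\mathcal N(0,2)$.

By the first bound in (4), $\hat\beta_1=\pm H_{12}+O_p(T^{-1})$, whereas the first coordinate of $J\beta Q$ is zero. This proves the proposition. The obstruction lies in the direction of $\hat\beta$, so a different scaling of $\hat\beta$ does not restore the printed claim. $\square$

## B Proof of Lemma 1

By Assumption 3(a), for deterministic $a\in\mathbb R^n$,

$$
\mathbb E(a'\xi_t)^2\le M\sum_ia_i^2\sum_{k<t}\psi_{ik}^2. \tag{B1}
$$

The inner sum is at most $MT$ for every $i$, and at most $M$ for all but $n_1$ indices. With Lemma C3(i), this gives $\mathbb Ex_{it}^2\le MT$ for $t\le T$. The same inequality for the differenced filters gives $\|\mathbb E\Delta\xi_t\Delta\xi_t'\|\le M$.

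**Sample covariance matrix.** Put $E=n^{-1}(\hat\Gamma_y-\Lambda\Gamma\Lambda')$. Centring removes $b$, so

$$
nE=\big[\langle\Delta x,\Delta x\rangle-\mathbb E\langle\Delta x,\Delta x\rangle\big]
+\Lambda\big[\mathbb E\langle\Delta F,\Delta F\rangle-\Gamma\big]\Lambda'
-T^{-2}x_Tx_T'+\mathbb E\langle\Delta\xi,\Delta\xi\rangle .
$$

The entries of the first two terms have second moments at most $M/T$, by Lemma C2 and the geometric decay of $C_k$. The third term has norm $O_p(n/T)$, and its $i$-th row has norm $O_p(\sqrt n/T)$. The fourth has norm at most $M$. Since $\vartheta\to0$ implies $n^{-1}=o(T^{-1/2})$, we obtain

$$
\|E\|=O_p(T^{-1/2}),\qquad \sqrt n\,\|E_{i\cdot}\|=O_p(T^{-1/2}+n^{-1/2}), \tag{B2}
$$

where $E_{i\cdot}$ is the $i$-th row of $E$.

**Loadings.** By Lemma C3(ii), $\Gamma$ is positive definite. Apply Lemma C1 to $n^{-1}\hat\Gamma_y$, with $B=n^{-1/2}\Lambda\Gamma^{1/2}$. Here $R_0=\hat\Omega^{-1/2}H\Gamma^{1/2}$ is within $O_p(T^{-1/2})$ of an orthogonal matrix, which proves (i). Multiplying the identity in (C1) on the right by $\sqrt n\,R_0\Gamma^{-1/2}$ gives

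$$
\hat\Lambda H-\Lambda=\Lambda\,\Gamma^{1/2}(R_0'R_0-I_r)\Gamma^{-1/2}+\sqrt n\,E\,\hat W\hat\Omega^{-1}H. \tag{B3}
$$

Both claims in (ii) follow from (B2) and (B3).

**Factors.** For $i\in\mathcal I_b$ and $\bar t=(T+1)/2$,

$$
\hat b_i-b_i=\frac{\sum_t(t-\bar t)x_{it}}{\sum_t(t-\bar t)^2}.
$$

Minkowski's inequality gives $\mathbb E(\hat b_i-b_i)^2\le M/T$. Put $g_t=\xi_t-(\hat b-b)t$. By (B1) and Minkowski's inequality again,

$$
\mathbb E\|\Lambda'g_t\|^2\le M(n+Tn_1+Tn_b^2),\qquad \mathbb E\|g_t\|^2\le M(n+Tn_1+Tn_b).
$$

Since $\hat F_t=HF_t+n^{-1}\hat\Lambda'g_t$, parts (i) and (ii) give

$$
e_t=(H'H)^{-1}\,\frac{\Lambda'g_t+(\hat\Lambda H-\Lambda)'g_t}{n}
=\bar O_p\Big(\frac1{\sqrt n}+\frac{\sqrt{Tn_1}}n+\frac{\sqrt T\,n_b}n+\frac1{\sqrt T}+\sqrt{\frac{n_1+n_b}n}\Big).
$$

Each term is $O(\vartheta)$, which proves (iii).

**Signs.** Changing to the basis (N) leaves $E$ unchanged and preserves (i)–(iii). The matrix $W=n^{-1/2}\Lambda$ now has orthonormal columns, and $H=\hat W'W$. By (ii),

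$$
I_r-H'H=(W-\hat WH)'(W-\hat WH)=O_p(T^{-1}).
$$

Write $\hat\Omega=\operatorname{diag}(\hat\mu_1,\dots,\hat\mu_r)$. Multiply $n^{-1}\hat\Gamma_y=W\Gamma W'+E$ by $\hat W'$ on the left and $W$ on the right to get

$$
(\hat\mu_j-\gamma_l)H_{jl}=(\hat W'EW)_{jl}. \tag{B4}
$$

Weyl's inequality gives $|\hat\mu_j-\gamma_j|\le\|E\|$. The off-diagonal entries of $H$ are therefore $O_p(T^{-1/2})$, and then $H_{jj}^2=1+O_p(T^{-1})$. This proves (iv). $\square$

## C Auxiliary Lemmas

**Lemma C1.** *Let $S=BB'+E$ be symmetric, where $B$ has a fixed number $m$ of columns. Suppose $(B'B)^{\pm1}=O_p(1)$ and $\|E\|=O_p(\kappa)$, with $\kappa\to0$. Let $\hat W$ and $\hat\Omega$ contain the $m$ leading orthonormal eigenvectors and eigenvalues of $S$, and put $R_0=\hat\Omega^{-1/2}\hat W'B$. Then $\hat\Omega^{\pm1}=O_p(1)$ and, for some orthogonal $R$,*

$$
\hat W\hat\Omega^{1/2}=BR_0'+E\hat W\hat\Omega^{-1/2},\qquad R_0=R+O_p(\kappa). \tag{C1}
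$$

**Proof.** By Weyl's inequality, the diagonal entries of $\hat\Omega$ are within $\|E\|$ of the eigenvalues of $B'B$. The identity in (C1) is $S\hat W=\hat W\hat\Omega$ multiplied on the right by $\hat\Omega^{-1/2}$. Multiplying it on the left by $\hat\Omega^{-1/2}\hat W'$ gives $I_m=R_0R_0'+O_p(\kappa)$. Replace the singular values of $R_0$ by ones to obtain $R$. $\square$

**Lemma C2.** *Let Assumptions 1(a) and 3(a) hold, and put $\zeta_t=(u_t',\varepsilon_t')'$. If $a_t=\sum_{l,k}a_{lk}\zeta_{l,t-k}$ and $d_t=\sum_{l,k}d_{lk}\zeta_{l,t-k}$, with deterministic coefficients and $k\ge0$, then*

$$
(\operatorname{Var}\langle a,d\rangle)^{1/2}\le MT^{-1/2}\sum_{l,k}|a_{lk}|\sum_{l,k}|d_{lk}| .
$$

**Proof.** Fix $l,l',k,k'$. The products $\zeta_{l,t-k}\zeta_{l',t-k'}$ have bounded variance. As $t$ varies, they are independent if $k=k'$ and are martingale differences otherwise. Their average therefore has variance at most $M/T$. Sum over $l,l',k,k'$ by Minkowski's inequality. $\square$

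**Lemma C3.** *Under Assumption 1:*

*(i) $\mathbb E\|F_t\|^2\le Mt$, the sequences $X_t,Y_t$ are $\bar O_p(1)$, and $\langle w,X\rangle=O_p(T^{-1/2})$;*

*(ii) $\langle z,z\rangle$ and $\langle Y,Y\rangle$ converge in probability to positive definite matrices;*

*(iii) $P$ has spectral radius below one;*

*(iv) $\langle X,X\rangle^{-1}=O_p(1)$.*

**Proof.** Call $a_t=\sum_ka^{(k)}u_{t-k}$ *geometric* if its coefficients decay geometrically. For such a process, Lemma C2 gives

$$
\langle a,a\rangle\to_p\Gamma_a=\sum_ka^{(k)}a^{(k)\prime}.
$$

Moreover, $v'\Gamma_av=0$ only if $v'a_t=0$ almost surely for all $t$.

For part (i), the Beveridge–Nelson decomposition is $F_t=C(1)\sum_{s\le t}u_s+\omega_t$, where $\omega_t$ is geometric with coefficients $-\sum_{l>k}C_l$. By (3), $\beta'F_t$ has bounded variance. Hence $\beta'C(1)=0$, and $\beta_\perp'C(1)$ has full row rank $r-c$. Thus $z_t$ and $Y_t$ are geometric, $\mathbb E\|F_t\|^2\le Mt$, and $\mathbb E\|X_t\|^2\le M$ for $t\le T$. Finally, the $w_tX_t'$ are martingale differences with bounded second moments.

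For part (ii), a non-trivial relation $v'z_t\equiv0$ contradicts Assumption 1(d). So does a non-trivial relation $v'Y_t\equiv0$, once summed over time.

For part (iii), (A1) gives $\Gamma_z=\sum_{l\ge0}P^lUKK'U'P'^l$. The matrix $P^k\Gamma_zP'^k$ is a tail of this convergent series, so it tends to zero. Since $\Gamma_z$ is positive definite, $P^k\to0$.

For part (iv), average the identity $z_{t+1}F_t'=(Pz_t+Uw_t)F_{t-1}'+z_{t+1}\Delta F_t'$ to get

$$
(I-P)\langle z_t,F_{t-1}\rangle=U\langle w_t,F_{t-1}\rangle+\langle z_{t+1},\Delta F_t\rangle-T^{-1}z_{T+1}F_T' .
$$

The right side is $O_p(1)$ by the bounds in part (i), and $I-P$ is invertible by part (iii). The off-diagonal block of $\langle X,X\rangle$ is therefore $O_p(T^{-1/2})$. Its upper diagonal block tends to $\Gamma_z$.

For the lower block we use Donsker's theorem: under Assumption 1(a), $T^{-1/2}\sum_{s\le T\tau}u_s$ converges weakly, as a function of $\tau\in[0,1]$, to a standard $q$-dimensional Brownian motion $\mathcal W$ (see Phillips and Durlauf, 1986). By the continuous mapping theorem, the lower block converges in distribution to

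$$
\beta_\perp'C(1)\Big(\int_0^1\mathcal W(\tau)\mathcal W(\tau)'\,d\tau\Big)C(1)'\beta_\perp .
$$

This matrix is almost surely positive definite, because $\mathcal W$ is continuous and $\mathcal W(1/q),\dots,\mathcal W(1)$ almost surely span $\mathbb R^q$. Hence $\langle X,X\rangle$ converges in distribution to an almost surely invertible matrix, which proves (iv). $\square$
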